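# A Short Proof of the Nestedness Property of the Convex Ordered Median Problem on a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The tactical subtree problem asks for a connected facility of bounded length that best serves customers at the nodes of a tree network. The facility may end inside an edge. The problem has the nestedness property if its optimal facilities can be chosen to grow, in the sense of inclusion, as the bound is raised.

Rozanov and Tamir established this property for every convex ordered median objective with nonnegative node weights. More precisely, the optimal subtrees with lexicographically smallest distances to the leaves are nested. The proof in Rozanov's thesis uses parametric linear programming and a hyperplane arrangement, and passes through a rooted version of the problem.

We give a short, elementary proof of the same theorem, including the case of length zero. It rests on one exchange: a shorter and a longer subtree can be replaced by two subtrees of the same lengths, the first inside the longer one and the second around the shorter one, without increasing the total cost.

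## 1 Introduction

A facility such as a transit line or a cable network occupies a connected part of the underlying network. Such facilities are called *extensive*, and their location on trees goes back at least to Minieka [2]. In a *tactical* problem the length of the facility is bounded, and the goal is to minimize a function of its distances to the customers. We consider the *convex ordered median* (COM) function, which includes the median, center and centdian criteria. Puerto and Tamir [3] studied the location of subtrees under this objective.

When the bound is raised, one would like to extend the existing facility without abandoning any part of it. This is the nestedness property. Earlier results covered special objectives; see, for example, Tang, Cheng and Ng [8]. The property was proved for all COM objectives in Rozanov's thesis [5, Theorem 6.3.1], and published by Rozanov and Tamir for the line [6] and for trees [7].

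The proof in [5] first treats subtrees containing a given root. It shows by parametric linear programming that the selected optimum is continuous in the bound. It then places this optimum on a line of a hyperplane arrangement, determines the signs of the direction of that line, and passes from local to global monotonicity. A further induction removes the root, and a limit argument deals with length zero.

The goal of this paper is to replace all of these steps by a direct comparison of two optimal subtrees. No result from the literature is assumed, but several ideas are borrowed.

- Submodularity of ordered sums is standard (see Lovász [1]), and Puerto and Tamir [3] used submodularity for subtree location.
- Lemma 4.3.1 is a version of an observation in [3], quoted as Proposition 6.4.1 in [5]: length spread over the edges can be pushed toward a root without increasing any distance.
- Combining convexity with submodularity to compare optima under two budgets is the method of Quah [4] for problems in Euclidean space.

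Subtrees do not form a convex set, and two of them may be disjoint, so Quah's setting does not cover our problem. The contribution here is an exchange, Lemma 4.3.2, that works for intersecting and disjoint subtrees alike and also respects the tie-breaking rule.

## 2 Examples

### 2.1 A problem with nested solutions

**Example 2.1.1** Take a star with legs of lengths 1, 2 and 3, and minimize the largest distance from a node to a subtree of length at most $t$. For $t\le 3$ the optimum is the middle segment of length $t$ of the longest path. For $3\le t\le 6$ it is obtained by cutting $(6-t)/3$ off the outer end of each leg. These subtrees increase with $t$.

### 2.2 A problem without nested solutions

**Example 2.2.1** Place customers of weights $1,4,4$ at the points $0,2,3$ of a line, and minimize the *second* largest weighted distance. This is an ordered median objective, but not a convex one. For $t=1$ the only optimum is $[2,3]$, with value $0$. For $t=0$ every point of $[2,3]$ has value at least $2$, while the point $1.6$ has value $1.6$. Hence no optimum for $t=0$ lies in the optimum for $t=1$.

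## 3 Definitions

### 3.1 The tactical problem

Let $T$ be a tree with nodes $v_1,\dots,v_n$, $n\ge2$, and positive edge lengths. Each edge is regarded as an interval, and $T$ as the set of all points of its edges. A *subtree* is a nonempty closed connected subset of $T$, possibly a single point. We write $L(X)$ for the length of a subtree $X$ and $\delta(v,X)$ for its distance from a point $v$.

We use two basic facts about trees. First, the path from $v$ to any point of a subtree $X$ enters $X$ at the point of $X$ nearest to $v$, and then stays in $X$. Second, if two subtrees $X,Y$ meet, then $X\cap Y$ and $X\cup Y$ are subtrees, and
$$L(X\cap Y)+L(X\cup Y)=L(X)+L(Y). \tag{1}$$

**Definition 3.1.1** Let $w_1,\dots,w_n\ge0$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$. For $y\in\mathbb R^n$ put $F(y)=\sum_k\lambda_k y_{(k)}$, where $y_{(k)}$ is the $k$-th largest component of $y$. The *COM objective* with these data is
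$$f(X)=F\big(w_1\delta(v_1,X),\dots,w_n\delta(v_n,X)\big).$$
The *tactical problem* with bound $t\ge0$ is to minimize $f(X)$ over the subtrees $X$ with $L(X)\le t$.

### 3.2 Describing a subtree by its leaf distances

Let $u_1,\dots,u_m$ be the leaves of $T$, in any fixed order.

**Lemma 3.2.1** *If two subtrees $X,Y$ satisfy $\delta(u_j,X)=\delta(u_j,Y)$ for all $j$, then $X=Y$.*

**Proof** Suppose, by symmetry, that there is a point $y\in Y\setminus X$. Continue the shortest path from $X$ to $y$ until it reaches a leaf $u$, possibly $u=y$. Then $\delta(u,X)>\delta(u,y)\ge\delta(u,Y)$, a contradiction. ∎

### 3.3 The nestedness property

The tactical problem may have many optimal subtrees. As in [5], we select the one whose vector of leaf distances is lexicographically smallest. Equivalently, put
$$\Phi(X)=\big(f(X),\ \delta(u_1,X),\dots,\delta(u_m,X)\big),$$
and let $T^L(t)$ be the subtree that minimizes $\Phi$ lexicographically subject to $L(X)\le t$. It exists by compactness (see the Appendix), and it is unique by Lemma 3.2.1.

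The following is the main theorem of [5], where the scale is chosen so that $L(T)=1$.

**Theorem 3.3.1** *For every COM objective and every ordering of the leaves,*
$$T^L(t_1)\subseteq T^L(t_2)\qquad\text{for all } 0\le t_1<t_2 .$$

## 4 Formal Proof

### 4.1 Proof guidelines

We show that a COM objective is submodular on intersecting subtrees (Lemma 4.2.1), and that one can interpolate between two nested subtrees at no more than the interpolated cost (Lemma 4.3.1). Adding the resulting inequalities gives the exchange (Lemma 4.3.2). The exchanged subtrees do not depend on the objective, so the exchange applies to all components of $\Phi$ at once. This yields the theorem.

### 4.2 Properties of the objective function

Since the $\lambda_k$ are nonincreasing, $F(y)$ is the maximum of $\sum_i\lambda_{\pi(i)}y_i$ over all permutations $\pi$. Hence $F$ is continuous, convex, and nondecreasing in each component.

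**Lemma 4.2.1** *If the subtrees $X,Y$ meet, then every COM objective $f$ satisfies*
$$f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y).$$

**Proof** The path from a node $v$ to a point of $X\cap Y$ meets each of $X$ and $Y$ in a final segment. Therefore
$$\delta(v,X\cap Y)=\max\{\delta(v,X),\delta(v,Y)\},\qquad \delta(v,X\cup Y)=\min\{\delta(v,X),\delta(v,Y)\}. \tag{2}$$

Put $\Lambda(k)=\lambda_1+\dots+\lambda_k$, with $\Lambda(0)=0$, and $N_s(X)=\{i: w_i\delta(v_i,X)>s\}$. The $k$-th largest weighted distance exceeds $s$ exactly when $|N_s(X)|\ge k$, so
$$f(X)=\int_0^\infty \Lambda\big(|N_s(X)|\big)\,ds .$$

Fix $s$, and let $P=N_s(X)$ and $Q=N_s(Y)$. By (2), $N_s(X\cap Y)=P\cup Q$ and $N_s(X\cup Y)=P\cap Q$. We have
$$\Lambda(|P\cup Q|)-\Lambda(|Q|)\le\Lambda(|P|)-\Lambda(|P\cap Q|),$$
because each side is a sum of $|P\setminus Q|$ consecutive terms $\lambda_k$, and the sum on the left starts no earlier. Integrating over $s$ proves the lemma. ∎

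### 4.3 Exchanging two subtrees

**Lemma 4.3.1** *Let $A\subseteq J$ be subtrees and $0\le\theta\le1$. There is a subtree $C$ with $A\subseteq C\subseteq J$ such that*
$$L(C)=(1-\theta)L(A)+\theta L(J)$$
*and, for every COM objective $f$,*
$$f(C)\le(1-\theta)f(A)+\theta f(J).$$

**Proof** Subdivide $T$ so that $A$ and $J$ consist of nodes and whole edges. Since $F$ is nondecreasing and convex, it suffices to find $C$ between $A$ and $J$, of the stated length, with
$$\delta(v,C)\le(1-\theta)\,\delta(v,A)+\theta\,\delta(v,J)\quad\text{for every node } v. \tag{3}$$
We use induction on the number of edges of $J$ outside $A$. If $J=A$, take $C=A$.

Otherwise $J$ has a leaf $z\notin A$. Let $e$ be the edge of $J$ at $z$, and let $l$ be its length. Pruning $e$ from $J$ leaves a subtree $J_0\supseteq A$. Let $C_0$ be given by the induction hypothesis for $A\subseteq J_0$.

The path from $C_0$ to $z$ lies in $J$ and ends with the whole edge $e$. Form $C$ by adding to $C_0$ the initial part of this path of length $\theta l$. Then $L(C)=L(C_0)+\theta l$ and $L(J)=L(J_0)+l$, so $C$ has the stated length.

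To verify (3), consider the two sides of $e$.

- If $v$ is on the side of $z$, then $\delta(v,C)=\delta(v,C_0)-\theta l$ and $\delta(v,J)=\delta(v,J_0)-l$.
- If $v$ is on the other side, then $\delta(v,C)\le\delta(v,C_0)$ and $\delta(v,J)=\delta(v,J_0)$.

In both cases (3) follows from the same inequality for $C_0$ and $J_0$. ∎

**Lemma 4.3.2** *Let $A,B$ be subtrees with $L(A)<L(B)$. There are subtrees $A'\subseteq B$ and $B'\supseteq A$, with $L(A')=L(A)$ and $L(B')=L(B)$, such that every COM objective $f$ satisfies*
$$f(A')+f(B')\le f(A)+f(B).$$

**Proof** Let $J$ be the smallest subtree containing $A\cup B$, and put
$$\theta=\frac{L(J)-L(B)}{L(J)-L(A)}\in[0,1).$$
Apply Lemma 4.3.1 to $A\subseteq J$ twice, with $\theta$ and with $1-\theta$. We obtain subtrees $C$ and $B'$, both between $A$ and $J$, with
$$L(C)=L(A)+L(J)-L(B),\qquad L(B')=L(B),$$
$$f(C)+f(B')\le f(A)+f(J). \tag{4}$$

The subtrees $C$ and $B$ lie in $J$, and $L(C)+L(B)\ge L(J)$. So they meet, since otherwise the path joining them would contribute further positive length to $J$. Thus $C\cup B$ is a subtree of $J$ containing $A\cup B$, which means that $C\cup B=J$.

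Put $A'=C\cap B$. By (1), $L(A')=L(C)+L(B)-L(J)=L(A)$. By Lemma 4.2.1,
$$f(A')+f(J)\le f(C)+f(B). \tag{5}$$
Adding (4) and (5) completes the proof. ∎

### 4.4 Proof of the main theorem

**Proof of Theorem 3.3.1** Let $A=T^L(t_1)$ and $B=T^L(t_2)$. If $L(B)\le t_1$, then $B$ also minimizes $\Phi$ for the bound $t_1$, and so $A=B$.

Otherwise $L(A)<L(B)$, and we take $A',B'$ from Lemma 4.3.2. Each leaf distance $\delta(u_j,\cdot)$ is itself a COM objective: give $u_j$ weight $1$, give all other nodes weight $0$, and set every $\lambda_k=1$. Hence, in every component,
$$\big[\Phi(A')-\Phi(A)\big]+\big[\Phi(B')-\Phi(B)\big]\le0. \tag{6}$$

Since $L(A')\le t_1$ and $L(B')\le t_2$, both bracketed vectors are lexicographically nonnegative. If either were nonzero, the first nonzero component of their sum would be positive, contrary to (6). Therefore $\Phi(A')=\Phi(A)$, and Lemma 3.2.1 gives $A=A'\subseteq B$. ∎

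## 5 Nestedness of Related Problems

### 5.1 Arbitrary optimal solutions

The exchange also applies to optimal subtrees that the tie-breaking rule does not select.

**Corollary 5.1.1** *Fix a COM objective and $0\le t_1<t_2$. Every optimal subtree for $t_1$ is contained in an optimal subtree for $t_2$. Every optimal subtree for $t_2$ contains an optimal subtree for $t_1$.*

**Proof** Let $A$ and $B$ be optimal for $t_1$ and $t_2$, respectively. If $L(B)\le t_1$, both are optimal for both bounds. Otherwise take $A',B'$ from Lemma 4.3.2. Optimality gives $f(A')\ge f(A)$ and $f(B')\ge f(B)$, so the lemma forces equality in both. Thus $A'\subseteq B$ is optimal for $t_1$, and $B'\supseteq A$ is optimal for $t_2$. ∎

### 5.2 The line and the rooted problem

Let $T=[0,1]$, $u_1=0$ and $0\le t\le1$. Then $T^L(t)$ has length exactly $t$, because lengthening an interval raises no component of $\Phi$ and lowers a leaf distance. So $T^L(t)$ is the leftmost optimal interval of length $t$, and Theorem 3.3.1 contains the result for the line [5, Theorem 5.3.2].

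In Lemma 4.3.2, both $A'$ and $B'$ contain $A\cap B$. Consequently, Theorem 3.3.1 and Corollary 5.1.1 hold, with the same proofs, when all subtrees are required to contain a given root.

## 7 Appendix: Existence of the Lexicographic Minimum

For $p=(p_1,\dots,p_m)\in T^m$, let $H(p)$ be the smallest subtree containing $p_1,\dots,p_m$. Every subtree $X$ has this form. Indeed, if $p_j$ is the point of $X$ nearest to $u_j$, then $H(p)\subseteq X$ has the same leaf distances as $X$, and Lemma 3.2.1 applies.

Suppose $p'$ is obtained by moving one $p_j$ along a path $R$ of length $\varepsilon$. Then $H(p')\subseteq H(p)\cup R$ and $H(p)\subseteq H(p')\cup R$. So the length of $H(p)$, and its distance from any point, change by at most $\varepsilon$. Hence $L(H(p))$ and $\Phi(H(p))$ are continuous on the compact space $T^m$.

It follows that $\{\Phi(X):L(X)\le t\}$ is nonempty and compact. Minimizing its components one after another gives the lexicographic minimum. For the rooted problem with root $r$, add the closed condition $\delta(r,H(p))=0$. ∎
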